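# Dimension-free identifiability of smooth structure from near-isometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed Riemannian manifolds related by a homeomorphism of small enough distortion are diffeomorphic (Shikata, 1966). The known tolerances shrink with the dimension $n$, and the best we know of has order $n^{-1/2}$ (Karcher, 1977). We prove that **distortion below $\sqrt2$** forces the smooth normal invariant of the homeomorphism to vanish, **in every dimension**. The manifolds therefore have the same stable tangent bundle and become diffeomorphic after multiplication by $\mathbb R^3$. If they are simply connected of even dimension $n\ge6$, they are diffeomorphic. For arbitrary closed manifolds, we raise the tolerance for diffeomorphism to order $1/\log n$. The problem resembles one from identifiability theory, in which the map between two latent spaces is shown to be nearly linear. We linearize the homeomorphism by averaging it against noise chosen by a fixed point equation.

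## 1 Introduction

A topological manifold can carry several smooth structures, and even their tangent bundles can differ (Milnor, 1964). Exact distances remove this ambiguity, because isometries are smooth. Shikata (1966) showed that approximate distances suffice, with a tolerance depending on the dimension. To our knowledge, the following question has remained open:

> Is there a distortion bound, independent of the dimension, below which homeomorphic closed Riemannian manifolds must be diffeomorphic, or at least have the same stable tangent bundle?

One motivation is an argument of Nelson et al. (2026). Given two nearly isometric decoders $g,g'$ with the same outputs, they stitch the latent spaces together by $g'^{-1}\circ g$ and approximate this map by a rigid motion. Their latent spaces are convex and their decoders are smooth. If the latent spaces are closed manifolds and the decoders are only bi-Lipschitz, identifiability of the latent space becomes the question above.

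We face a similar approximation problem in every tangent space at once. Their error bound grows with the dimension, and some growth is unavoidable. For topological purposes, however, it is enough to *deform* the stitching map to a linear one. We show that this is possible, stably, under a dimension-free hypothesis.

This answers the tangent bundle question in full, and the diffeomorphism question for simply connected manifolds of even dimension. For general manifolds we fall short of a dimension-free diffeomorphism theorem. There we need either three extra coordinates or a tolerance of order $1/\log n$.

## 2 Related work

**Smoothing near-isometries.** Karcher (1977) improved Shikata's tolerance to order $n^{-1/2}$ by mollifying with the Riemannian center of mass. Kondo & Tanaka (2017) develop this approach for sphere theorems, and Conti et al. (2026) study Sobolev approximation of almost isometric maps. Dimension-free diffeomorphism theorems are known under curvature pinching (Brendle & Schoen, 2009). We assume nothing about curvature.

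**Isometric approximation.** Nelson et al. rely on a theorem of Alestalo et al. (2001), in a line of work begun by John (1961). For a map of the unit ball with distortion $1+\epsilon$, the optimal uniform error has order $\epsilon\log n$ (Matoušková, 2002; Kalton, 2003). Our Lemma A.4 and the twist in Section 3.3 follow John. The idea of linearizing a near-isometry through a nearly extremal Poincaré inequality goes back at least to Kalton. The Poisson inequality we use is of a standard type (Houdré & Pérez-Abreu, 1995).

**Topological tools.** We use the fixed point transfer of Dold (1976), the infinite loop structure of Boardman & Vogt (1968), and classical surgery theory. The new ingredient is the adaptive averaging that connects them to distortion.

## 3 Rigidity theory

Manifolds $M,N$ are closed, connected, smooth and Riemannian. Proofs and the formal version of Theorem 1 are in Appendix A.

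### 3.1 Linear identifiability up to homotopy

**Definition 1.** A homeomorphism $f:M\to N$ has *distortion at most $D$* if, for some $a>0$ and all $x,y$,
$$a\,d(x,y)\le d(f(x),f(y))\le aD\,d(x,y).$$

**Remark.** Suppose two injective, locally $(1+L)$-bi-Lipschitz decoders on $M$ and $N$ have the same image. Their stitching map has distortion at most $(1+L)^4$, which is below $\sqrt2$ when $L\le0.09$.

In exponential coordinates, $f$ becomes a family of nonlinear maps $\varphi_x$ from a ball in $T_xM$ to $T_{f(x)}N$.

**Theorem 1.** *(Informal) Consider a continuous family of maps between the fibres of two Euclidean vector bundles of equal rank. If the maps have distortion at most $D<\sqrt2$, the induced map of sphere bundles is stably homotopic to a linear isomorphism.*

**Intuition.** Replace $\varphi_x(u)$ by $h(u)=\mathbb E[\varphi_x(Z+u)-\varphi_x(Z)]$, where $Z$ is a sum of random jumps. With no jumps, $h=\varphi_x$. With many jumps, $h$ is almost linear. The danger is that $h(u)$ vanishes for some unit vector along the way.

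A variance inequality rules this out *on average over the jump directions*. We therefore jump most often in the directions that suffer the most cancellation. This is a fixed point equation, and its solutions protect every direction. They need not vary continuously with $x$, but the fixed point transfer uses the whole solution set and requires no selection.

### 3.2 From linear to smooth identifiability

The smooth normal invariant is the first obstruction in surgery theory to deforming a homotopy equivalence to a diffeomorphism.

**Theorem 2.** *Let $f:M\to N$ be a homeomorphism of $n$-manifolds with distortion less than $\sqrt2$. Then its smooth normal invariant vanishes. Consequently:*

*(a) $TM$ and $f^*TN$ are stably isomorphic. In particular, $f$ preserves integral Pontryagin classes.*

*(b) If $n\ge6$ is even and $\pi_1(N)$ is trivial or finite of odd order, then $f$ is homotopic to a diffeomorphism.*

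*(c) If $n\ge5$ is odd and $N$ is simply connected, then $M$ is diffeomorphic to $N\#\Sigma$ for a homotopy sphere $\Sigma$ that bounds a parallelizable manifold.*

*(d) In all cases, $M\times\mathbb R^3$ is diffeomorphic to $N\times\mathbb R^3$.*

**Intuition.** For a homeomorphism, the normal invariant measures the failure of the family $\varphi_x$ to be linear up to stable homotopy. Theorem 1 removes it. For example, every homeomorphism from an exotic sphere of even dimension $n\ge6$ to the standard sphere has distortion at least $\sqrt2$, whichever metrics are used.

**Remark.** The threshold for vanishing of the normal invariant cannot grow with $n$. The exotic $8$-sphere has nonzero normal invariant and is piecewise linearly, hence bi-Lipschitz, homeomorphic to $S^8$. Multiplying this map by the identity of a suitably scaled sphere preserves its distortion and keeps its normal invariant nonzero.

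### 3.3 Resolving the remaining indeterminacy by averaging

**Theorem 3.** *Let $f:M\to N$ be a homeomorphism of $n$-manifolds with distortion at most $D$, where*
$$D^2<1+\frac1{6\log_2(4n)}.$$
*Then $f$ is a uniform limit of diffeomorphisms.*

**Intuition.** The mean derivative over a ball is an average of difference quotients along chords. A typical chord is only $O(\log n)$ doublings shorter than a diameter. Near-linearity limits the change at each doubling to $O(D^2-1)$.

Theorem 3 covers dimensions $2$ and $4$. Together with Theorem 2(b), it gives one absolute tolerance for all simply connected manifolds of even dimension.

**Example.** Averaging over balls cannot beat the order $1/\log n$. For large $n$, write $x=(x_1,r\omega)\in\mathbb R^n$ with $|\omega|=1$, and put $z=x_1+i(r-1)$. Let $\chi(t)$ equal $1$ for $t\le n^{-1/4}$, equal $0$ for $t\ge n^{-1/8}$, and be affine in $\log t$ in between. For $\theta\in[0,\pi]$, let $\varphi_\theta$ fix $\omega$ and send $z$ to $ze^{i\theta\chi(|z|)}$.

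Since $t|\chi'(t)|\le8/\log n$ and $r$ changes by a factor $1+O(n^{-1/8})$, this homeomorphism has distortion $1+O(1/\log n)$. Let $A_\theta$ be its mean derivative over the unit ball. Symmetry makes $A_\theta e_1$ a multiple of $e_1$. All but an $o(1)$ fraction of the ball has $|z|<n^{-1/4}$, so the multiple is $\cos\theta+o(1)$. By continuity, $A_\theta$ is singular for some $\theta$.

## 4 Discussion

A stitching map can be far from every rigid motion in high dimension. Below distortion $\sqrt2$, it still carries the stable homotopy information of a linear map. This identifies the stable tangent bundle of every closed manifold, and the diffeomorphism type of a large class.

**Limitations & future work.** We do not know whether the sphere $\Sigma$ in Theorem 2(c) can be exotic, or whether similar surgery obstructions occur for other fundamental groups. Our averaged maps need not be injective, so the argument does not control these obstructions. We also do not claim that $\sqrt2$ is the best constant.

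## A Appendix

### A.1 Theory roadmap

- Appendix A.2 states the topological results we quote.
- Appendix A.3.1 proves a variance inequality, a continuation principle, and Theorem 1.
- Appendices A.3.2 and A.3.3 prove Theorems 2 and 3.

### A.2 Topological background

Let $E,E'$ be Euclidean vector bundles of equal rank over a finite-dimensional polyhedron $Y$. Write $S(E)$ for the unit sphere bundle. Let $h:S(E)\to E'\setminus0$ be continuous and fibre-preserving, with degree $\pm1$ on each fibre.

**(F1)** The map $h$ determines a homotopy class $[h]\in[Y,G/O]$, where $G/O$ classifies stable vector bundles with a fibre homotopy trivialization. This class commutes with pullback and is invariant under fibrewise homotopy of $h$. It is zero if $h$ is the restriction of a linear isomorphism. If it is zero, then $E$ and $E'$ are stably isomorphic (Madsen & Milgram, 1979).

**(F2)** The space $G/O$ is an infinite loop space. Thus $[Y,G/O]=k^0(Y)$ for a generalized cohomology theory $k^*$ (Boardman & Vogt, 1968).

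**(F3)** A homotopy equivalence $f:M\to N$ has a smooth normal invariant $\nu(f)\in[N,G/O]$. If $f$ is a homeomorphism, then $f^*\nu(f)=\pm[\varphi]$, where $\varphi_x=\exp_{f(x)}^{-1}\circ f\circ\exp_x$ is restricted to small spheres. This is the standard compatibility of smoothing theory with surgery: the microbundle isomorphism $f\times f$ defines a class in $[N,\mathrm{Top}/O]$, whose image in $[N,G/O]$ is the normal invariant up to sign (Kirby & Siebenmann, 1977; Madsen & Milgram, 1979).

**(F4)** For $n\ge5$, a simple homotopy equivalence $f:M\to N$ with $\nu(f)=0$ lies in the orbit of the identity under the surgery group $L^s_{n+1}(\mathbb Z[\pi_1N])$. If this group vanishes, $f$ is homotopic to a diffeomorphism (Wall, 1999, Chapter 10). It vanishes when $n$ is even and $\pi_1N$ is trivial or finite of odd order (Bak, 1975). If $N$ is simply connected, then $\nu(f)=0$ implies $M\cong N\#\Sigma$ for a homotopy sphere $\Sigma$ bounding a parallelizable manifold (Browder, 1972).

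**(F5)** Let $W$ be a compact connected smooth manifold of dimension at least $6$, with connected boundary, such that $\pi_1\partial W\to\pi_1W$ is an isomorphism. A simple homotopy equivalence of manifold pairs onto $(W,\partial W)$ with zero normal invariant is homotopic to a diffeomorphism. This is the $\pi$–$\pi$ theorem combined with the s-cobordism theorem (Wall, 1999, Theorem 3.3 and Chapter 10).

Homeomorphisms are simple homotopy equivalences (Chapman, 1974), so (F4) and (F5) apply to them.

### A.3 Proofs

#### A.3.1 Linear identifiability up to homotopy

**Lemma A.1** *(Variance inequality).* *Let $\xi=(\xi_1,\dots,\xi_m)$ have independent Poisson coordinates with means $t_i\ge0$, and let $\xi'$ be an independent copy. Suppose $F:\mathbb N_0^m\to\mathbb R^n$ has bounded differences $\nabla_iF(j)=F(j+e_i)-F(j)$. Then*
$$\mathbb E|F(\xi)-F(\xi')|^2\le\sum_it_i\Big(\mathbb E|\nabla_iF(\xi)|^2+|\mathbb E\nabla_iF(\xi)|^2\Big).$$

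*Proof.* Discard the coordinates with $t_i=0$. Expand $F$ in products of orthonormal Charlier polynomials, with coefficients $a_j\in\mathbb R^n$ indexed by $j\in\mathbb N_0^m$. By summation by parts, the $j$th coefficient of $\sqrt{t_i}\,\nabla_iF$ is $\sqrt{j_i+1}\,a_{j+e_i}$. Write $|j|=\sum_ij_i$. By Parseval's identity, the claim reads
$$2\sum_{|j|\ge1}|a_j|^2\le\sum_j|j|\,|a_j|^2+\sum_{|j|=1}|a_j|^2,$$
which holds term by term. ∎

The next lemma is a case of Dold's transfer. We include its proof.

**Lemma A.2** *(Continuation along fixed points).* *Let $X$ be a compact polyhedron, $\Lambda\subset\mathbb R^m$ the probability simplex, and $\Psi:X\times[0,s_*]\times\Lambda\to\Lambda$ a continuous map. Let $U$ be an open neighbourhood of*
$$K=\{(x,s,\lambda):\Psi(x,s,\lambda)=\lambda\},$$
*and let $\alpha\in k^0(U)$. Suppose that for $s\in\{0,s_*\}$, the restriction of $\alpha$ to the slice $U_s$ is the pullback of a class $\alpha_s\in k^0(X)$. Then $\alpha_0=\alpha_{s_*}$.*

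*Proof.* Pull $\Psi$, $U$ and $\alpha$ back along the nearest-point retraction $\mathbb R^m\to\Lambda$, so that $\lambda$ ranges over $\mathbb R^m$. The compact set $K$ is unchanged. Put $Y=X\times[0,s_*]$, let $B$ be the closed unit ball, and write
$$\mathbf R=(\mathbb R^m,\mathbb R^m\setminus0),\qquad \mathbf B=(\mathbb R^m,\mathbb R^m\setminus B).$$
Define $\tau:k^0(U)\to k^0(Y)$ as the composite
$$
\begin{aligned}
k^0(U)&\cong k^m(U\times\mathbf R)\longrightarrow k^m(U,U\setminus K)\\
&\cong k^m\big(Y\times\mathbb R^m,(Y\times\mathbb R^m)\setminus K\big)
\longrightarrow k^m(Y\times\mathbf B)\cong k^0(Y).
\end{aligned}
$$
The outer isomorphisms are suspensions, and the middle one is excision. The first arrow is induced by $w\mapsto(w,\lambda-\Psi(w))$ for $w=(x,s,\lambda)$. The second is restriction, using $K\subset Y\times B$. Every step commutes with restriction to a slice.

On the slice at $s\in\{0,s_*\}$, the class obtained in $k^m(X\times\mathbf B)$ is the pullback of the suspension of $\alpha_s$ under
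$$X\times\mathbf B\to X\times\mathbf R,\qquad(x,\lambda)\mapsto(x,\lambda-\Psi(x,s,\lambda)).$$
Since $|\Psi|\le1$, the maps $\lambda-t\Psi$ for $t\in[0,1]$ give a homotopy of pairs to the inclusion. Hence $\tau(\alpha)$ restricts to $\alpha_s$ on $X\times\{s\}$. The two inclusions $X\to Y$ are homotopic, so $\alpha_0=\alpha_{s_*}$. ∎

**Assumption summary.** Let $E,E'$ be Euclidean vector bundles of equal rank over a compact polyhedron $X$. A *$D$-family of radius $R$* is a continuous fibre-preserving map $\varphi$ from the closed radius-$R$ disc bundle of $E$ to $E'$, with $\varphi_x(0)=0$ and
$$|y-z|\le|\varphi_x(y)-\varphi_x(z)|\le D|y-z|.\tag{1}$$
By injectivity, its restriction to the spheres of any radius in $(0,R]$ has degree $\pm1$. The class $[\varphi]$ does not depend on that radius.

**Theorem 1** *(Formal).* *If $1\le D<\sqrt2$, every $D$-family satisfies $[\varphi]=0$ in $[X,G/O]$.*

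*Proof.* **Step 1: constants.** Embed $E$ isometrically in a trivial bundle $X\times\mathbb R^q$, and let $P_x$ be the orthogonal projection onto $E_x$. Put $c=\sqrt{2-D^2}\in(0,1]$. Choose an integer $Q\ge8q/c$, and set
$$\eta=q/Q\le c/8,\qquad V=\{v\in Q^{-1}\mathbb Z^q:|v|\le1\},\qquad m=|V|.$$
Write $u_v=P_xv$. Rounding the coordinates of a unit vector $u\in E_x$ toward zero gives $v\in V$ with
$$|u-u_v|\le\|u-v\|_1\le\eta.\tag{2}$$
Define
$$\beta=\frac{\log m}{\eta^2},\qquad
\lambda_*=\frac{e^{-3\beta}}{2m},\qquad
s_*=\frac{128q^2Q^2}{c^2\lambda_*},\qquad
R=\frac{2(1+6s_*+4s_*^2)}{\eta^2}.$$
Replacing $\varphi_x(y)$ by $a\varphi_x(y/a)$ preserves (1) and $[\varphi]$, so we may assume the family has this radius $R$. Extend $\varphi_x$ to $E_x$ by composing with the nearest-point retraction onto the disc. The extension is $D$-Lipschitz.

**Step 2: averaging.** Let $\Lambda$ be the simplex of probability vectors on $V$. For $w=(x,s,\lambda)\in X\times[0,s_*]\times\Lambda$, take independent Poisson variables $\xi_v$ with means $s\lambda_v$. Set
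$$Z=\sum_v\xi_vu_v,\qquad h_w(y)=\mathbb E\big[\varphi_x(Z+y)-\varphi_x(Z)\big].$$
Each $h_w$ is $D$-Lipschitz and vanishes at $0$. It is jointly continuous in $(w,y)$, because the integrand is bounded by $D|y|$ and the Poisson tails are uniformly small. Define the deficits
$$b_v(w)=c^2|u_v|^2-|h_w(u_v)|^2\in[-2,1].$$
We claim that
$$\sum_v\lambda_vb_v(w)\le\eta^2.\tag{3}$$

For $s=0$ we have $h_w=\varphi_x$, and (3) follows from (1). For $s>0$, let $Z'$ be an independent copy of $Z$, and let $J$ count the jumps in both. Then $J$ is Poisson with mean $2s$, and $|Z|$, $|Z'|$ and $|Z-Z'|$ are at most $J$. The lower bound in (1) applies when $J\le R$. Therefore
$$
\begin{aligned}
\mathbb E|\varphi_x(Z)-\varphi_x(Z')|^2
&\ge\mathbb E|Z-Z'|^2-\mathbb E[J^2\mathbf 1_{J>R}]\\
&\ge2s\sum_v\lambda_v|u_v|^2-s\eta^2,
\end{aligned}
$$
where we used $\mathbb E[J^2\mathbf 1_{J>R}]\le\mathbb EJ^3/R=2s(1+6s+4s^2)/R$. By Lemma A.1, the left side is at most
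$$s\sum_v\lambda_v\big(D^2|u_v|^2+|h_w(u_v)|^2\big).$$
Dividing by $s$ proves (3).

**Step 3: fixed points protect every direction.** Define
$$\Psi(w)_v=\frac{e^{\beta b_v(w)}}{\sum_{v'}e^{\beta b_{v'}(w)}},$$
and suppose $\Psi(w)=\lambda$. Then $\lambda_v\ge e^{-3\beta}/m>\lambda_*$ for every $v$. Also,
$$\beta\max_vb_v\le\log\sum_ve^{\beta b_v}
=\beta\sum_v\lambda_vb_v-\sum_v\lambda_v\log\lambda_v
\le\beta\eta^2+\log m.$$
Thus every $b_v$ is at most $2\eta^2$, and $|h_w(u_v)|\ge c|u_v|-\sqrt2\eta$. By (2), every unit vector $u\in E_x$ satisfies
$$|h_w(u)|\ge c(1-\eta)-\sqrt2\eta-D\eta>c-4\eta\ge c/2.$$
All fixed points therefore lie in the open set
$$U=\Big\{w:\ \min_v\lambda_v>\lambda_*,\quad\min_{u\in S(E_x)}|h_w(u)|>c/2\Big\}.$$

On $U$, the absolute value of the degree of $h_w:S(E_x)\to E'_x\setminus0$ is locally constant. Using (F1) and (F2), define $\alpha\in k^0(U)$ to be $[h]$ on the part where this value is $1$, and zero on the rest.

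**Step 4: the two ends.** On $U_0$ we have $h_w=\varphi_x$, so $\alpha$ restricts to the pullback of $[\varphi]$.

Now take $w\in U_{s_*}$, and write $t_v=s_*\lambda_v$. A Poisson variable $\xi$ of mean $t>0$ satisfies $\mathbb Eg(\xi+1)=\mathbb E[\xi g(\xi)]/t$. Hence
$$h_w(y+u_v)-h_w(u_v)-h_w(y)
=\mathbb E\Big[\Big(\frac{\xi_v}{t_v}-1\Big)\big(\varphi_x(Z+y)-\varphi_x(Z)\big)\Big].$$
Since $\xi_v$ has variance $t_v>s_*\lambda_*$, it follows that
$$|h_w(y+u_v)-h_w(u_v)-h_w(y)|\le\frac{D}{\sqrt{s_*\lambda_*}}\le\frac{c}{8qQ}
\qquad(|y|\le1).\tag{4}$$

Define a linear map $T_w:\mathbb R^q\to E'_x$ by $T_w(e_j/Q)=h_w(P_xe_j/Q)$. It depends continuously on $w$, and $|T_we_j|\le D$. Each $v\in V$ is joined to $0$ within $V$ by at most $qQ$ steps of the form $\pm e_j/Q$. Applying (4) to each step gives $|h_w(u_v)-T_wv|\le c/8$. By (2), every unit vector $u\in E_x$ then satisfies
$$|h_w(u)-T_wu|\le2D\eta+c/8<c/2<|h_w(u)|.$$
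So the straight-line homotopy from $h_w$ to $T_w$ never vanishes on $S(E_x)$. In particular, $T_w|_{E_x}$ is an isomorphism. By (F1), $\alpha$ restricts to zero on $U_{s_*}$.

Lemma A.2 now gives $[\varphi]=0$. ∎

#### A.3.2 Smooth identifiability

Rescale the metric on $N$ so that $a=1$ in Definition 1.

**Lemma A.3** *(Stitching in tangent spaces).* *Suppose $f$ has distortion at most $D$. Fix $D_1>D$ and $R>0$, and put $\kappa=\sqrt{D_1/D}$. For all sufficiently small $\rho>0$, the maps*
$$\varphi_x(y)=\frac\kappa\rho\exp_{f(x)}^{-1}\big(f(\exp_x\rho y)\big)$$
*form a $D_1$-family of radius $R$ from $TM$ to $f^*TN$.*

*Proof.* By compactness, the exponential maps of $M$ and $N$ on balls of radius $D\rho R$ have bi-Lipschitz constants tending uniformly to $1$ as $\rho\to0$. The ratios $|\varphi_x(y)-\varphi_x(z)|/|y-z|$ thus lie between $\kappa-o(1)$ and $\kappa D+o(1)$. Finally, $\kappa>1$ and $\kappa D<D_1$. ∎

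*Proof of Theorem 2.* Apply Lemma A.3 with $D_1<\sqrt2$. Theorem 1 gives $[\varphi]=0$, and (F3) gives $\nu(f)=0$. Part (a) follows from (F1). Parts (b) and (c) follow from (F4).

Part (d) is classical for $n\le2$. For $n\ge3$, let $B^3$ be the closed $3$-ball. The manifold $W=N\times B^3$ satisfies the hypotheses of (F5). The normal invariant of $f\times\mathrm{id}$ is the pullback of $\nu(f)$, so it vanishes. Hence $M\times B^3$ and $N\times B^3$ are diffeomorphic, and so are their interiors. ∎

#### A.3.3 Averaging over balls

**Lemma A.4** *(Near-isometries nearly preserve affine relations).* *Let $\varphi$ map a closed ball $B(p,r)\subset\mathbb R^n$ into $\mathbb R^n$ and satisfy (1). Put $\delta=D^2-1$. If $y_i\in B(p,r)$, $\sum_ia_i=0$ and $\sum_ia_iy_i=0$, then*
$$\Big|\sum_ia_i\varphi(y_i)\Big|\le2\delta r\sum_i|a_i|.$$

*Proof.* Translate so that $p=0=\varphi(p)$. By invariance of domain and (1), the image of the ball contains $B(0,r)$. Given a unit vector $e$, choose $z\in B(0,r)$ with $\varphi(z)=re$. Every squared distance increases by between $0$ and $\delta$ times its value, so polarization gives
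$$|\langle\varphi(y_i),re\rangle-\langle y_i,z\rangle|\le2\delta r^2.$$
Multiply by $a_i$, sum over $i$, and maximize over $e$. ∎

*Proof of Theorem 3.* Choose $D_1>D$ so that $\delta=D_1^2-1$ satisfies $6\delta\log_2(4n)<1$. Take the family from Lemma A.3 with $R=2$. Let $A_x$ be the mean of $d\varphi_x$ over the unit ball.

Fix $x$ and a unit vector $u\in T_xM$. For $y\perp u$ with $|y|<1$, and for $0<\ell\le1$, put
$$\sigma(y,\ell)=\frac{\varphi_x(y+\ell u)-\varphi_x(y-\ell u)}{2\ell}.$$
Lemma A.4 on $B(y,\ell')$ gives $|\sigma(y,\ell)-\sigma(y,\ell')|\le6\delta$ whenever $\ell\le\ell'\le\min(2\ell,1)$. On $B(y/2,3/2)$, it gives $|\sigma(y,1)-\sigma(0,1)|\le6\delta$. Repeated doubling yields
$$|\sigma(y,\ell)-\sigma(0,1)|\le6\delta\big(2+\log_2(1/\ell)\big).$$

Integrating along chords parallel to $u$ shows that $A_xu=\mathbb E\,\sigma(y,\ell)$. Here $\ell=\sqrt{1-|y|^2}$, and $y$ has density $2\ell/\omega_n$ on the unit ball of $u^\perp$, where $\omega_n$ is the volume of the unit $n$-ball. That ball contains a double cone of volume $2\omega_{n-1}/n$, so
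$$\mathbb E[1/\ell]=2\omega_{n-1}/\omega_n\le n.$$
Since $|\sigma(0,1)|\ge1$, Jensen's inequality gives
$$|A_xu|\ge1-6\delta\log_2(4n)>0,\tag{5}$$
uniformly in $x$, $u$ and small $\rho$.

Embed $N$ smoothly in a Euclidean space, with tubular retraction $\pi$. For small $\rho$, define
$$f_\rho(x)=\pi\Big(\frac1{\omega_n}\int_{|y|\le1}f(\exp_x\rho y)\,dy\Big).$$
After a change of variables, this integrates a continuous function against a smooth density over a smoothly varying geodesic ball. So $f_\rho$ is $C^1$, and $f_\rho\to f$ uniformly.

Using local orthonormal frames and Rademacher's theorem, differentiate under the integral. In normal coordinates, the derivative of $\exp_x\rho y$ with respect to the base point is $I+O(\rho)$. The derivatives of $\exp_{f(x)}$ and $\pi$ at the points involved differ by $O(\rho)$ from their values at $0$ and $f(x)$. Hence, as maps into the ambient space,
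$$df_\rho(x)=\kappa^{-1}A_x+O(\rho)$$
uniformly in $x$.

By (5), $f_\rho$ is a local diffeomorphism for small $\rho$, and therefore a covering map. It is homotopic to the homeomorphism $f$, so it has one sheet. Finally, every $C^1$ diffeomorphism of closed manifolds is a uniform limit of smooth diffeomorphisms. ∎
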